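# A Short Proof of the Safety–Cost Tradeoff in Learning-Augmented Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning (ML) can lower the energy and carbon costs of pumping water, but a learned controller may leave a tank at an unsafe level. The algorithm LAOC of Yang, Li, Li, Wierman and Ren corrects the ML actions so that the cumulative risk stays within a factor $1+\lambda$ of that of a trusted controller. Their main theorem bounds the expected cost of these corrections. We give a short proof of this bound and of the safety guarantee from one inequality for the unused risk budget. At the trusted action, the inequality gives safety. At an action that exhausts the budget, it bounds the correction. The resulting cost bound holds for every instance, needs no convexity of the risk, and implies the original bound. We also make explicit a normalization that the original proof uses, and show that the printed bound fails without it.

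## 1 Introduction

A storage tank lets a water system postpone pumping until electricity is cheap or clean. An ML policy can exploit this freedom well on typical days and still drain the tank on an unusual one. Learning-Augmented Online Control (LAOC) [1] therefore runs a trusted *control prior* alongside the ML policy and keeps each action in a safe set defined by the prior.

The main result on LAOC is [1, Theorem 4.4], which builds on the safety guarantee [1, Theorem 4.3]. It bounds the extra loss of LAOC by the amount by which the disagreement between the two policies exceeds a threshold. The original argument has six parts: a quoted lemma on smooth convex functions, an induction for feasibility, a second calculation that places a ball in the safe set, a comparison with the projection onto that ball, an unrolled state perturbation bound, and an exchange of sums.

**Contributions.** We prove both theorems for the same algorithm, with nonlinear dynamics and either of its two action mappings. The proof uses one lemma and elementary calculus. Three changes shorten it.

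1. We track the *slack* of the safety constraint, so one estimate serves both feasibility and performance. Its smoothness step is the sum of two Taylor bounds.
2. We apply this estimate where the slack vanishes on the segment from the prior's action to the ML action. Distances add along a segment, so no auxiliary ball or projection is needed, and both mappings are handled together.
3. We sum the state errors before solving their recursion, which removes the perturbation lemma and the double sum.

Appendices A–C contain the complete proof.

## 2 Related Work

**Learning-augmented control.** The model, the algorithm and the two guarantees are due to Yang et al. [1], and we know of no other proof of their cost bound. The algebra in our Lemma 4.1 follows their Lemma D.1. They use it as a sufficient condition for membership in the safe set, whereas we keep it as an inequality between successive slacks. Quadratic reservations and the parameter $\sqrt{1+\lambda}-1$ appear earlier in smoothed online convex optimization [2]. Related safe sets have been used in networks [3] and in reinforcement learning [4].

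**Smoothness and barrier arguments.** Inequality (8) below is quoted for convex functions in [1, Lemma C.1]. It is a form of the self-bounding property of non-negative smooth functions, which is known not to require convexity [5]. Proving safety by keeping a slack non-negative is the standard barrier-function idea [6]. Our final summation is a discrete Grönwall argument.

## 3 Problem Formulation

This section recalls the model of [1] and lists the assumptions. Norms are Euclidean, and $[t]^+=\max\{t,0\}$.

### 3.1 Safe Online Control

An instance fixes an initial state $x_0$, dynamics $f_h$, losses $c_h$ and risks $r_h$. In rounds $h=0,\dots,H-1$, a controller picks $u_h\in\mathcal U$ and moves to $x_{h+1}=f_h(x_h,u_h)$. As in [1, Appendix D], round $H$ has only a terminal loss and risk, which may be zero. To avoid a separate case, we let every policy output the same fixed action in that round, and we set $f_H=0$. Write

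$$J_H=\sum_{h=0}^H c_h(x_h,u_h),\qquad R_h=\sum_{i=0}^h r_i(x_i,u_i).$$

Run alone from $x_0$, the prior $\pi^\dagger$ has trajectory $(x_h^\dagger,u_h^\dagger)$, risks $r_h^\dagger$ and cumulative risks $R_h^\dagger$. Run alone from $x_0$, the ML policy $\tilde\pi$ has trajectory $(\tilde x_h,\tilde u_h)$, with $\tilde u_h=\tilde\pi_h(\tilde x_h)$. The map $\tilde\pi_h$ may depend on the exogenous information revealed so far.

The action set $\mathcal U\subseteq\mathbb R^d$ is closed and convex, and both policies take values in it. This is implicit in [1], where actions are projected and interpolated.

**Safety constraint.** For $\lambda>0$, a controller is *$(1+\lambda)$-safe* if $R_h\le(1+\lambda)R_h^\dagger$ in every round of every instance.

### 3.2 Assumptions

**Assumption 3.1 (Lipschitz dynamics).** For every $h$,
$$\|f_h(x,u)-f_h(x',u')\|\le\sigma_x\|x-x'\|+\sigma_u\|u-u'\|.$$

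**Assumption 3.2 (Smooth risks).** Each $r_h$ is non-negative and $\beta$-smooth on the whole Euclidean space of pairs $z=(x,u)$, with $\beta>0$. In particular,
$$r_h(z+y)\le r_h(z)+\langle\nabla r_h(z),y\rangle+\tfrac\beta2\|y\|^2. \tag{1}$$

**Assumption 3.3 (Lipschitz policy and losses).** Each $\tilde\pi_h$ is $L_\pi$-Lipschitz, and
$$|c_h(x,u)-c_h(x',u')|\le L_c\big(\|x-x'\|+\|u-u'\|\big).$$

The last assumption is needed only for the cost bound. The strong convexity of $r_h$ assumed in [1] is not needed.

## 4 Learning-Augmented Online Control (LAOC)

We first describe the algorithm of [1] in terms of its slack and then state the guarantees.

### 4.1 Algorithm Design

Fix constants $C_1,C_2\ge1$. For $-1\le h\le H$, put
$$p=C_1\Big(1+\frac1\lambda\Big)\frac\beta2,\qquad S_h=\sum_{i=0}^{H-h-1}(C_2\sigma_x^2)^i .$$
Thus $S_H=0$ and $S_{h-1}=1+C_2\sigma_x^2S_h$. The *slack* of an action $u$ in round $h$ is
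$$\Delta_h(u)=(1+\lambda)R_h^\dagger-R_{h-1}-r_h(x_h,u)-pS_h\|f_h(x_h,u)-f_h(x_h^\dagger,u_h^\dagger)\|^2. \tag{2}$$
The last term subtracted is the reservation of [1], and the safe set is $\mathcal U_{\lambda,h}=\{u\in\mathcal U:\Delta_h(u)\ge0\}$.

LAOC, denoted $\pi_\lambda$, computes the advice $v_h=\tilde\pi_h(x_h)$ at its own state. It plays $u_h=v_h$ if this action is safe. Otherwise it uses one of two mappings.

- **Projection:** $u_h$ is a point of $\mathcal U_{\lambda,h}$ nearest to $v_h$.
- **Linear combination:** $u_h$ is any zero of $\Delta_h$ on the segment $[u_h^\dagger,v_h]$.

For the analysis, define $\tau\in(0,\lambda]$ and, when $C_2>1$, the numbers $K_h$ by
$$1+\frac1\tau=C_1\Big(1+\frac1\lambda\Big),\qquad K_h=1+\frac{C_2}{C_2-1}\sigma_u^2S_h. \tag{3}$$
We set $\Delta_{-1}(u_{-1})=0$. The following lemma is proved in Appendix A.

**Lemma 4.1 (Slack inequality).** *Under Assumptions 3.1 and 3.2, if $C_2>1$, then for $0\le h\le H$ and every $u\in\mathcal U$,*
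$$\Delta_h(u)\ \ge\ \Delta_{h-1}(u_{h-1})+(\lambda-\tau)r_h^\dagger-pK_h\|u-u_h^\dagger\|^2. \tag{4}$$
*If $C_2=1$, the inequality holds for $u=u_h^\dagger$ with the last term omitted.*

Each round thus adds $(\lambda-\tau)r_h^\dagger$ to the budget and charges only for the current departure from the prior's action. Earlier departures have already been paid for by the reservation.

### 4.2 Performance Bounds

#### 4.2.1 Safety constraint satisfaction

Evaluating (4) at $u_h^\dagger$ gives [1, Proposition 4.2 and Theorem 4.3].

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, for all $C_1,C_2\ge1$ and any ML policy, $u_h^\dagger\in\mathcal U_{\lambda,h}$ in every round. With either mapping, LAOC is well defined and $(1+\lambda)$-safe.*

#### 4.2.2 Average performance

Evaluating (4) at a zero of $\Delta_h$ leads to the main theorem.

**Theorem 4.3.** *Suppose Assumptions 3.1–3.3 hold. Take $C_1=1+1/\sqrt{1+\lambda}$ and any $C_2>1$, and define*
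$$\delta_h=\|\tilde u_h-u_h^\dagger\|,\qquad \mu_h=(\sqrt{1+\lambda}-1)\sqrt{\frac{2r_h^\dagger}{\beta K_h}},$$
$$B=L_c\Big(1+(1+2L_\pi)\sigma_u\sum_{i=0}^{H-1}(\sigma_x+2\sigma_uL_\pi)^i\Big).$$
*With either mapping, LAOC satisfies on every instance*
$$J_H^{\pi_\lambda}\le J_H^{\tilde\pi}+B\sum_{h=0}^{H-1}[\delta_h-\mu_h]^+. \tag{5}$$
*In particular, let $A$ bound all the $\delta_h$ (the diameter of $\mathcal U$ will do), and choose the Lipschitz constant $L_c$ so that*
$$L_c\ge\beta A. \tag{6}$$
*Then, with $G_h=2/(L_cK_h)$, for any distribution of instances for which the expectations exist,*
$$\mathbb E\big[J_H^{\pi_\lambda}\big]\le\mathbb E\big[J_H^{\tilde\pi}\big]+B\,\mathbb E\Big[\sum_{h=0}^{H-1}\big[\delta_h-(\sqrt{1+\lambda}-1)^2G_hr_h^\dagger\big]^+\Big]. \tag{7}$$

Inequality (7) is [1, Theorem 4.4]. Two features of the printed statement need comment.

**The normalization.** The printed theorem names $\beta$ and $A$ but does not state (6). Its proof uses (6) in Lemma D.2, when a bound on $\|u-u_h^\dagger\|^2$ with denominator $\beta$ is replaced by a bound on $\|u-u_h^\dagger\|$ with denominator $L_c$. For bounded actions, (6) can always be arranged by enlarging $L_c$. Section 5 shows that (7) is false if (6) is simply dropped. The stronger bound (5) needs neither (6) nor bounded actions.

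**The free index.** The printed formulas for $G$, $B$ and $C_2$ each contain a free index $h$.

- In $G$ it is the current round, as in [1, Lemma D.2]. This gives $G_h$.
- In $B$ we read it as $H$. Section 5 shows that no smaller index is valid in general.
- The constant $C_2$ is prescribed as a minimizer of $K_h$. The algorithm and its original proof use one $C_2$ for all rounds. Since we allow every $C_2>1$, we cover the minimizer for any chosen $h$ whenever it exists.

## 5 Case Study

A scalar example justifies the comments on (6) and on $B$. It is not used in the proofs.

### 5.1 Setup

Let $x_0=0$, $\mathcal U=[0,1]$ and $x_{h+1}=\sigma_xx_h+u_h$. The prior always plays $0$. The ML policy plays $1$ in round $0$ and $0$ afterwards. Let $c_h(x,u)=|x-\tilde x_h|+|u-\tilde u_h|$. Then $\sigma_u=L_c=1$, $L_\pi=0$ and $J_H^{\tilde\pi}=0$. Also $\delta_0=1$, and all other $\delta_h$ vanish.

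### 5.2 Results

**The normalization cannot be dropped.** Take $r_h=M(1+x^2+u^2)$ and $\lambda=1/2$. Safety in round $0$ forces $u_0\le1/\sqrt2$, so $J_H^{\pi_\lambda}\ge1-1/\sqrt2$ for every $M>0$. However, $r_0^\dagger=M$, and with $L_c=1$ the constant $G_0$ does not depend on $M$. For large $M$, the right side of (7) is therefore zero, whatever the value of $B$.

**The constant $B$ is attained.** Take $r_h=x^2+u^2$. The prior has zero risk, so $\mu_h=0$ and safety forces $u_h=0$ throughout. Hence
$$J_H^{\pi_\lambda}=1+\sum_{i=0}^{H-1}\sigma_x^i=B,$$
which is equality in (5). Halving the risk makes $\beta=1$, so that (6) holds and (7) is also an equality. When $\sigma_x>1$, any index $h<H$ in the printed formula for $B$ would give a smaller value and hence a false bound.

## 6 Concluding Remarks

Both guarantees of LAOC come from the slack inequality (4). Following the prior never decreases the slack, and the slack cannot run out at distance less than $\mu_h$ from the prior's action. The threshold $\mu_h$, like the algorithm itself, is unchanged when the risk is rescaled. We have not treated the separate generalization bound for finetuning [1, Theorem 4.5].

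## Appendix

### A Proof of Lemma 4.1

Put $a=\|x_h-x_h^\dagger\|$, $b=\|u-u_h^\dagger\|$, $z=(x_h^\dagger,u_h^\dagger)$ and $y=(x_h,u)-z$. Add (1) for the increment $y$ to $\tau$ times (1) for the increment $-y/\tau$. The gradient terms cancel. Since $r_h(z-y/\tau)\ge0$ and $p=(1+1/\tau)\beta/2$, we get
$$r_h(x_h,u)\le(1+\tau)r_h^\dagger+p(a^2+b^2). \tag{8}$$
Assumption 3.1 and the inequality $2st\le(C_2-1)s^2+t^2/(C_2-1)$ give
$$\|f_h(x_h,u)-f_h(x_h^\dagger,u_h^\dagger)\|^2\le(\sigma_xa+\sigma_ub)^2\le C_2\sigma_x^2a^2+\frac{C_2}{C_2-1}\sigma_u^2b^2. \tag{9}$$
If $C_2=1$ and $b=0$, then (9) holds with its last term omitted. Substituting (8) and (9) into (2), and using $1+C_2\sigma_x^2S_h=S_{h-1}$, we obtain
$$\Delta_h(u)\ge\big[(1+\lambda)R_{h-1}^\dagger-R_{h-1}-pS_{h-1}a^2\big]+(\lambda-\tau)r_h^\dagger-pK_hb^2.$$
The bracket equals $\Delta_{h-1}(u_{h-1})$. For $h=0$ it is zero, because $x_0=x_0^\dagger$. ∎

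### B Proof of Theorem 4.2

Suppose $\Delta_{h-1}(u_{h-1})\ge0$, as is the case for $h=0$. Since $\tau\le\lambda$, Lemma 4.1 gives $\Delta_h(u_h^\dagger)\ge0$. The function $\Delta_h$ is continuous, so the safe set is closed and non-empty, and a projection exists. If $v_h$ is unsafe, the intermediate value theorem gives a zero of $\Delta_h$ on $[u_h^\dagger,v_h]$. Thus $u_h$ exists and $\Delta_h(u_h)\ge0$, which continues the induction. By (2), $R_h\le(1+\lambda)R_h^\dagger$. ∎

### C Proof of Theorem 4.3

For the given $C_1$, (3) yields $\tau=\sqrt{1+\lambda}-1$. Then $\lambda-\tau=\tau(1+\tau)$, so $(\lambda-\tau)r_h^\dagger=pK_h\mu_h^2$. The previous slack is non-negative by Appendix B, so (4) gives
$$\Delta_h(u)\ge pK_h\big(\mu_h^2-\|u-u_h^\dagger\|^2\big). \tag{10}$$
Write $e_h=\|x_h-\tilde x_h\|$, $\varepsilon_h=[\delta_h-\mu_h]^+$ and $\varepsilon=\sum_{h<H}\varepsilon_h$. Note that $e_0=0$ and $\varepsilon_H=0$.

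**One round.** Suppose $v_h$ is unsafe. Then $\Delta_h$ has a zero $w\in[u_h^\dagger,v_h]$ with $\|u_h-v_h\|\le\|w-v_h\|$: take $w=u_h$ for the linear combination, and any zero on the segment for the projection. By (10), $\|w-u_h^\dagger\|\ge\mu_h$. As $w$ lies on the segment,
$$\|u_h-v_h\|\le\|v_h-u_h^\dagger\|-\mu_h\le\|v_h-\tilde u_h\|+\varepsilon_h.$$
The outer inequality also holds when $v_h$ is safe, because then $u_h=v_h$. Since $\|v_h-\tilde u_h\|\le L_\pi e_h$, in both cases
$$\|u_h-\tilde u_h\|\le2L_\pi e_h+\varepsilon_h. \tag{11}$$

**All rounds.** Let $\kappa=\sigma_x+2\sigma_uL_\pi$ and $E_n=\sum_{h=0}^ne_h$. Assumption 3.1 and (11) give $e_{h+1}\le\kappa e_h+\sigma_u\varepsilon_h$. Summing over $h\le n$ gives $E_{n+1}\le\kappa E_n+\sigma_u\varepsilon$ for $n<H$. Since $E_0=0$, it follows that $E_H\le\sigma_u\varepsilon\sum_{i<H}\kappa^i$. Using (11) once more,
$$J_H^{\pi_\lambda}-J_H^{\tilde\pi}\le L_c\sum_{h=0}^H\big(e_h+\|u_h-\tilde u_h\|\big)\le L_c\big(\varepsilon+(1+2L_\pi)E_H\big)\le B\varepsilon.$$
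This proves (5).

**The original form.** The threshold in (7) equals $\beta\mu_h^2/L_c$. If $\varepsilon_h>0$, then $\mu_h<\delta_h\le A\le L_c/\beta$, so this threshold is at most $\mu_h$. Hence $\varepsilon_h\le[\delta_h-\beta\mu_h^2/L_c]^+$ in every case. Taking expectations in (5) gives (7). ∎
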